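# The Price of Smoothness for Quantile-Level-Driven Policies in Risk-Aware Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-level-driven policies, introduced by Yang, Jin, Tang and Fan for risk-constrained reinforcement learning (RL), choose actions from the state and the quantile level of the cost paid so far. Their feasibility guarantee assumes that policies are log-Lipschitz in this level with a small coefficient $L$. We determine how much this assumption can cost. We consider finite Markov decision processes with nonnegative costs, states that include the time step, and exact quantile levels with ties broken at random. Under a CVaR constraint on the worst $\alpha\le 1/2$ fraction of episodes, the goal is to keep the optimal reward while exceeding the threshold by a factor of at most $1+\varepsilon$. For small $\varepsilon$, a coefficient $L=\Theta(\log(1/\alpha)/(\alpha\varepsilon^2))$ is necessary in the worst case and always sufficient, whatever the horizon and the numbers of states and actions. When total costs lie in $[0,1]$, we also determine the worst-case excess risk for every risk-averse spectral risk measure, up to absolute constants.

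## KEYWORDS

Reinforcement Learning, Constrained Markov Decision Process, Spectral Risk Measures, Lower Bounds

## 1 INTRODUCTION

Safety requirements in sequential decision-making often concern the tail of the total cost, which can be constrained through the Conditional Value-at-Risk (CVaR) or a spectral risk measure [1, 11, 14, 15]. Under such measures, the best action generally depends on the cost already paid [3, 4]. One way to supply this information is to append the accumulated cost or the remaining budget to the state [17]. Yang et al. [18] instead append its *quantile level*, which is its rank among the episodes that reach the same state.

However, their approximate feasibility guarantee [18, Thm. 5.2] holds only for policies that react slowly to this input. Each policy must be log-Lipschitz in the quantile level, with a coefficient $L$ proportional to the size of the policy update. Yang et al. leave the optimality gap of their method open. Part of that gap belongs to the smooth policy class itself, and no better decomposition or optimizer can remove it.

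The size of this part is not evident. Smoothing a good policy separately at each step introduces an error of order $1/L$ per step, which suggests that $L$ must grow with the horizon. On the other hand, the quantile level ranges over $[0,1]$, so one might hope for a total error of order $1/L$. We show that, for a fixed CVaR constraint, the worst-case error over all horizons has order $1/\sqrt L$. Our contributions, all in the setting of Sec. 2, are as follows.

- We construct an environment in which a quantile-level-driven policy spends its budget exactly in every episode, while every smooth policy loses reward or violates the constraint.
- We show how to convert any policy into a smooth quantile-level-driven policy with exactly the same state-action probabilities. The bound on its additional risk does not depend on the horizon.
- For total costs in $[0,1]$, the two bounds match up to absolute constants for every risk-averse spectral risk measure. For $\mathrm{CVaR}_\alpha$ with $\alpha\le1/2$, a small excess risk $\varepsilon$ requires $L=\Theta(\log(1/\alpha)/(\alpha\varepsilon^2))$. A policy that reads the accumulated cost itself, with a random offset, needs only $L=O(\log(1/\alpha)/\varepsilon)$.

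## 2 PROBLEM FORMULATION

We consider a Markov decision process (MDP) with time steps $0,\dots,T$, finitely many states and actions, initial state $s_0$, reward $r(s,a)$ and cost $c(s,a)\ge0$. The state includes the time step. The accumulated cost is $Z_t=\sum_{t'<t}c(S_{t'},A_{t'})$. For a policy $\pi$, the total cost is $C^\pi=Z_{T+1}$ and the expected total reward is $J(\pi)$. An MDP is *normalized* if every trajectory has total cost at most $1$. Two policies have the same *occupancy measure* if they give each $(S_t,A_t)$ the same law. They then have the same expected reward and expected cost.

**Definition 2.1 (Smooth Quantile-level-driven Policy Class).** A quantile-level-driven policy samples $A_t\sim\pi(\cdot|S_t,\tau_t)$. Here $F_s$ is the cumulative distribution function (CDF) of $Z_t$ given $S_t=s$ under $\pi$, and $\tau_t$ is drawn uniformly from $[F_{S_t}(Z_t-),F_{S_t}(Z_t)]$ with fresh randomness. This defines the process by induction on $t$. The class $\Pi_L$ contains the policies satisfying
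$$\pi(a|s,\tau)\le e^{L|\tau-\tau'|}\,\pi(a|s,\tau')\qquad\text{for all }s,\ a\text{ and }\tau,\tau'\in[0,1].\tag{1}$$

Condition (1) is the usual meaning of log-Lipschitz continuity. It holds, for example, for softmax policies whose logits are $L/2$-Lipschitz in $\tau$. The random draw only breaks ties. It ensures that, given $S_t=s$, the level $\tau_t$ is uniform on $[0,1]$ and $Z_t=F_s^{-1}(\tau_t)$ almost surely [16].

A *spectrum* is a nondecreasing function $g\ge0$ on $(0,1)$ with integral $1$. Its risk measure is $\Phi_g[X]=\int_0^1F_X^{-1}(\tau)g(\tau)\,d\tau$. The choice $g=\alpha^{-1}\mathbf 1_{[1-\alpha,1)}$ gives $\mathrm{CVaR}_\alpha$. The constrained problem is
$$\max_\pi J(\pi)\quad\text{s.t.}\quad\Phi_g[C^\pi]\le d.\tag{2}$$
The constraint in [18] is evaluated after the first action is drawn. The two forms agree when $s_0$ has a single action, as in our lower bounds.

**Definition 2.2 (Price of Smoothness).** Let
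$$\Gamma_g(L,T)=\sup_{M,\pi^*}\ \inf\big\{\Phi_g[C^\pi]-\Phi_g[C^{\pi^*}]:\ \pi\in\Pi_L,\ J(\pi)\ge J(\pi^*)\big\},$$
where $M$ ranges over normalized MDPs of horizon $T$ and $\pi^*$ over all randomized history-dependent policies. The price of smoothness is $\Gamma_g(L)=\sup_T\Gamma_g(L,T)$.

To describe this price, write $\bar v=\min\{v,1-v\}$, let $dg$ be the Stieltjes measure of $g$ on $(0,1)$, and define
$$\omega(q)=\int\min\{q,\bar v\}\,dg(v),\qquad I(\lambda)=\int_0^1\omega(e^{-\lambda x})\,dx,\qquad \Psi_g(L)=\min_{0\le b\le1}\big[\omega(b)+I(Lb)\big].\tag{3}$$
For $q\le1/2$, Fubini's theorem gives $\omega(q)=\int_{1-q}^1g-\int_0^qg$. Thus $\omega(q)$ is the weight of the worst $q$ fraction of episodes minus that of the best $q$ fraction.

The function $\omega$ is continuous, concave and nondecreasing. It vanishes at $0$ and is constant beyond $1/2$. Consequently $I$ is nonincreasing, and
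$$\omega(\kappa q)\le\kappa\,\omega(q),\qquad I(\lambda)\le\kappa\,I(\kappa\lambda)\qquad\text{for }\kappa\ge1.\tag{4}$$

**Generality of the rate.** We will show that $\Gamma_g$ and $\Psi_g$ agree up to absolute constants. The following proposition evaluates $\Psi_g$ for standard measures. Its proof is in Appendix A.1.

**Proposition 2.3.** *Let $L>0$.*

*(i) For $\mathrm{CVaR}_\alpha$ with $\alpha\le1/2$, we have $x\le\Psi_g(L)\le4x$, where $x=\min\{1,\sqrt{\log(1/\alpha)/(\alpha L)}\}$.*

*(ii) For a bounded non-constant spectrum and $L\ge1$, we have $\Psi_g(L)=\Theta_g(L^{-1/2})$.*

*(iii) For $g(\tau)=\gamma(1-\tau)^{\gamma-1}$ with $0<\gamma<1$ and $L\ge1$, we have $\Psi_g(L)=\Theta_\gamma(L^{-\gamma/(1+\gamma)})$.*

## 3 LIMITATIONS OF SMOOTH POLICIES

We demonstrate the limitations of $\Pi_L$ with a Waiting Room (WR) environment. It has integer parameters $m,n\ge1$ and entry fees $z_0=0$ and $z_i=2+i/n$ for $1\le i\le n$.

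- **Entry.** The initial state has one action. With probability $1/2$ the agent becomes a *resident*, with index $i=0$ and arrival round $1$. Otherwise it becomes a *visitor*, whose index and arrival round are uniform on $\{1,\dots,n\}\times\{1,\dots,m\}$. At step $1$ it pays $z_i$. The state then forgets $i$, and the agent idles until its arrival round.
- **Room.** Round $t\in\{1,\dots,m\}$ takes place at step $t+1$ in a single state $\mathrm{room}_t$. The agent may choose an exit $j\in\{1,\dots,n\}$, pay $3-z_j$ and finish. Alternatively, it may wait at no cost.
- **Eviction.** A waiting agent is evicted with probability $1/(2m)$ if $t<m$, and with probability $1$ if $t=m$. An evicted agent pays $3$ at the next step and finishes. An agent that is not evicted moves to $\mathrm{room}_{t+1}$.

Finished episodes are padded with zero-cost steps up to $T=m+2$. Every reward equals the corresponding cost.

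Define the *mismatch* $X=z_i-z_j$, with $j=0$ for eviction. Then $X>2$ for an evicted visitor, $X<-2$ for a resident that exits, and $|X|<1$ otherwise. The total cost is $3+X$. We also use a *mirrored* WR, in which each of the two payments $y$ is replaced by $3-y$, so that the total cost is $3-X$.

The ideal policy lets residents wait and sends a visitor of index $i$ through exit $i$ on arrival. It achieves $X=0$ in every episode. It is quantile-level-driven, because the level determines the accumulated cost.

A smooth policy faces a dilemma. If visitors leave promptly, they make up only an $O(1/m)$ fraction of the room. Their quantile levels are then so close that the policy can resolve their fees only to within about $m/L$. Keeping visitors in the room separates their levels but exposes them to eviction. Sending the residents away also separates the levels, but gives the residents a large mismatch. The next lemma shows that there is no other option. Its proof is in Appendix A.2.

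**Lemma 3.1.** *Let $n\ge512L$ be a positive multiple of $8$. In either version of WR, every $\pi\in\Pi_L$ satisfies at least one of the following.*

*(a) $\mathbb P(X>2)\ge1/(32m)$.*

*(b) $\mathbb P(X<-2)\ge1/8$.*

*(c) For some $\theta$ and all $x\in[0,1/8]$, both $\mathbb P(X\ge\theta+x)$ and $\mathbb P(X\le\theta-x)$ are at least $\frac1{16}e^{-128Lx/m}$.*

Each alternative spreads out the total cost and so lifts its risk above its mean. Since the mean cost equals the reward, we obtain the following lower bound, proved in Appendix A.3.

**Theorem 3.2 (Lower Bound).** *For every spectrum $g$, every $L\ge0$ and every integer $m\ge1$, there is a normalized MDP of horizon $m+2$ with the following properties. Some policy has total reward and total cost $1/2$ in every episode, while every $\pi\in\Pi_L$ satisfies*
$$\Big(\Phi_g[C^\pi]-\tfrac12\Big)+\Big(\tfrac12-J(\pi)\Big)\ge2^{-18}\min\{\omega(1/m),\,I(L/m)\}.$$
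*For a suitable $m$, the right side is at least $2^{-20}\Psi_g(L)$.*

With threshold $d=1/2$, the two terms on the left are the signed constraint violation and the reward loss. The proof uses only that $\tau_t$ lies in $[F_{S_t}(Z_t-),F_{S_t}(Z_t)]$ and is generated from $(S_t,Z_t)$ and fresh randomness. Hence the theorem also holds under the convention $\tau_t=F_{S_t}(Z_t)$.

## 4 SHADOW COST SMOOTHING

The main obstacle to matching Theorem 3.2 is that smoothing errors may accumulate over time. We avoid this with a construction called Shadow Cost Smoothing (SCS), which perturbs the accumulated cost of a reference policy only once per episode.

### 4.1 Shadow Cost and Its Quantile Level

Fix a reference policy $\pi^*$, with trajectory $(S_t^*,A_t^*)$, accumulated cost $Z_t^*$ and total cost $C^*$. The MDP need not be normalized. Choose parameters
$$\lambda\ge1,\qquad\lambda e^{1-\lambda}\le\beta\le1.\tag{5}$$
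Let $\zeta$ be independent of the trajectory, with density
$$\varphi(x)=N^{-1}\max\{\lambda e^{-\lambda|x|},\ \beta e^{-|x|}\}.$$
The normalizer satisfies $2\le N\le4$. We define the *shadow cost* as $Y_t=W_t+\zeta$, where $W_t=\min\{Z_t^*,1\}$.

**Algorithm 1** Shadow Cost Smoothing (SCS)

1. For each state $s$ that $\pi^*$ can reach, say at step $t$, and each action $a$, set $f_{s,a}(y)=\mathbb E[\varphi(y-W_t)\mathbf 1\{A_t^*=a\}\mid S_t^*=s]$.
2. Set $f_s=\sum_af_{s,a}$, which is the density of $Y_t$ given $S^*_t=s$. Let $G_s$ be its CDF.
3. For $0<\tau<1$, set $\pi(a|s,\tau)=f_{s,a}(y)/f_s(y)$ at $y=G_s^{-1}(\tau)$. Extend it to $\tau\in\{0,1\}$ by continuity.
4. At all other states, choose actions uniformly.

The two components of $\varphi$ have different roles. The narrow one makes the action probabilities smooth in the shadow cost. The wide one keeps the density $f_s$ bounded below wherever these probabilities vary, so that smoothness carries over to the quantile level. The proof of the next lemma is in Appendix A.4.

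**Lemma 4.1.** *The SCS policy belongs to $\Pi_{60\lambda/\beta}$.*

### 4.2 Tracking the Shadow Cost

The SCS policy is designed for the quantile level of the shadow cost, but it is executed with the level of the real cost. The variable $\zeta$ is never sampled during execution. To measure the effect of this substitution, define for $0<v<1$
$$R_v[X]=\int_v^1F_X^{-1}(\tau)\,d\tau=\min_{z\in\mathbb R}\big\{(1-v)z+\mathbb E(X-z)_+\big\}.\tag{6}$$
The second form, due to Rockafellar and Uryasev [15], holds for every integrable $X$ and shows that $R_v$ is subadditive.

**Lemma 4.2.** *The SCS policy $\pi$ has the same occupancy measure as $\pi^*$. Whenever $\mathbb P(C^*>1)\le1-v$,*
$$R_v[C^\pi]-R_v[C^*]\le2R_v[\zeta]\le\beta+\int_0^\infty\min\{2\bar v,\,e^{-\lambda x}\}\,dx.$$

The proof is in Appendix A.5. It pairs each real cost with the shadow cost of the same rank. Apart from the truncation at $1$, an action adds the same amount to both. Pairing them again by rank at the next state can only bring them closer, so the initial perturbation is never amplified.

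## 5 TIGHT BOUNDS ON THE PRICE OF SMOOTHNESS

### 5.1 Spectral Risk and CVaR Constraints

Tuning $\lambda$ and $\beta$ matches the WR lower bound for every spectrum. The proof is in Appendix A.6.

**Theorem 5.1 (Price of Smoothness).** *For every spectrum $g$ and every $L\ge0$,*
$$2^{-20}\,\Psi_g(L)\le\Gamma_g(L)\le600\,\Psi_g(L).$$
*The upper bound is achieved by a policy with the same occupancy measure as the reference policy.*

For CVaR, normalization is unnecessary and the error can be measured relative to the threshold. The proof is in Appendix A.7.

**Theorem 5.2 (CVaR Constraints).** *Let $0<\alpha\le1/2$ and $0<\varepsilon\le1$. Call $L$ sufficient if the following holds in every MDP and for every $d>0$: for each policy $\pi^*$ with $\mathrm{CVaR}_\alpha[C^{\pi^*}]\le d$, some $\pi\in\Pi_L$ satisfies*
$$J(\pi)\ge J(\pi^*)\quad\text{and}\quad\mathrm{CVaR}_\alpha[C^\pi]\le(1+\varepsilon)d.$$

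*(i) Every $L\ge480\log(e/\alpha)/(\alpha\varepsilon^2)$ is sufficient.*

*(ii) If $\varepsilon\le2^{-20}$, every sufficient $L$ is at least $2^{-38}\log(1/\alpha)/(\alpha\varepsilon^2)$.*

These results delimit how far the guarantee of Yang et al. can be strengthened. That guarantee takes $L=L_\delta\delta$, where $\delta$ bounds the relative change of action probabilities in an update, and its error vanishes as $\delta\to0$. For fixed $L_\delta$ and $\alpha\le1/2$, this limit eventually gives $L\le\log(1/\alpha)/\alpha$. Theorem 3.2 and Proposition 2.3 then leave a constant gap, whichever algorithm searches the class. In contrast, once $L$ reaches the value in Theorem 5.2(i), the class is rich enough for every horizon.

### 5.2 Dependence on the Horizon and the Policy Input

The next theorem shows that the worst-case error does accumulate at first, and stops accumulating after about $\sqrt L$ steps. The proof is in Appendix A.8.

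**Theorem 5.3.** *For every bounded non-constant spectrum $g$, every $T\ge3$ and every $L\ge1$,*
$$\Gamma_g(L,T)=\Theta_g\big(\min\{T/L,\ 1/\sqrt L\}\big).$$

Finally, the square root and the factor $1/\alpha$ come from using the quantile level as the input. The following comparison is proved in Appendix A.9.

**Proposition 5.4.** *Let $L>0$ and $\alpha\le1/2$, and draw $\zeta$ once per episode from the density $\frac L4e^{-L|x|/2}$. In a normalized MDP, every $\pi^*$ has the same occupancy measure as some policy $\pi(a|S_t,Z_t+\zeta)$ that is $L$-log-Lipschitz in its last argument and satisfies*
$$\mathrm{CVaR}_\alpha[C^\pi]\le\mathrm{CVaR}_\alpha[C^{\pi^*}]+4\log(e/\alpha)/L.$$

The random offset does not explain this advantage. As noted in Appendix A.2, our lower bound also holds when a quantile-level-driven policy receives an independent random seed for each episode.

## 6 RELATED WORKS

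Augmenting the state with the accumulated cost is known to suffice for CVaR [4] and spectral risk [3] objectives, and it underlies recent algorithms for constrained problems [11, 14, 17]. Policies on the augmented state can reproduce the return distribution of any policy [2, 12], by an averaging argument that goes back to Derman and Strauch [7]. Lazzati and Metelli [12] bound the Wasserstein error of discretizing this state by the horizon times the grid width. These works do not restrict the sensitivity of the policy to a quantile level. Near-optimality of Lipschitz policies has been studied for controlled diffusions [13], including in risk-averse control [19], with smoothness measured in the state.

Apart from Yang et al. [18], who introduced the policy class and the smoothness assumption, the closest work is by Block et al. [5]. They obtain continuous imitation policies by adding noise to the state and using the conditional law of the expert's action given the noisy state. Their construction keeps per-step marginals close to those of the expert. SCS and Proposition 5.4 use this idea. The contraction behind Lemma 4.2 is a discrete-time counterpart of known results for scalar conservation laws [6] and rank-based diffusions [10]. Laplace smoothing and the shift argument in Lemma 3.1 are familiar from differential privacy [8, 9]. Our additions are the density floor that converts smoothness in cost into smoothness in rank, and the WR environment, which shows that the resulting loss is unavoidable. We know of no earlier rate for the price of smoothness of quantile-level-driven policies.

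## 7 CONCLUSION AND DISCUSSION

We have determined the worst-case cost of requiring a policy to be log-Lipschitz in the quantile level of its accumulated cost. In normalized MDPs it is of order $\Psi_g(L)$ for every risk-averse spectral measure. Smooth policies therefore remain expressive over arbitrarily long horizons, but under CVaR constraints their coefficient must grow quadratically in $1/\varepsilon$.

The upper bounds concern existence. They start from a reference policy and assume exact, time-indexed quantile levels with uniform tie-breaking, so they do not cover the errors of a learned critic. The lower bound uses a number of actions that grows with $L$, and we have not optimized any constants. The tight rates for a fixed number of actions and for risk-seeking measures are not determined here.

## A PROOFS

### A.1 Proof of Proposition 2.3

For (i), we have $\omega(q)=\min\{q/\alpha,1\}$, and hence
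$$\min\{1,\log(1/\alpha)/\lambda\}\le I(\lambda)\le\min\{1,\log(e/\alpha)/\lambda\}.$$
For $b>0$, the product of $b/\alpha$ and $\log(1/\alpha)/(Lb)$ is at least $x^2$. One of them is therefore at least $x$, so $\omega(b)+I(Lb)\ge x$. The choice $b=0$ gives the value $1$, which settles the case $x=1$. If $x<1$, the choice $b=\alpha x$ gives at most $x+x\log(e/\alpha)/\log(1/\alpha)\le4x$.

For (ii) and (iii), suppose that $\omega(q)=\Theta(q^\gamma)$ on $[0,1]$ for some $\gamma\in(0,1]$. Then $I(\lambda)=\Theta(\min\{1,1/\lambda\})$. The increasing term and the decreasing term in (3) balance at $b=L^{-1/(1+\gamma)}$, which gives $\Psi_g(L)=\Theta(L^{-\gamma/(1+\gamma)})$. In (ii) this applies with $\gamma=1$, because $q\,\omega(1)\le\omega(q)\le q\|g\|_\infty$ and $\omega(1)>0$. In (iii) it applies because $\omega(q)=q^\gamma+(1-q)^\gamma-1$ for $q\le1/2$. ∎

### A.2 Proof of Lemma 3.1

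Suppose that (a) and (b) both fail.

**The room is crowded.** The agent is a resident evicted before round $t$ with probability at most $\frac12\cdot\frac{m-1}{2m}\le\frac14$. It is a resident that exits with probability less than $1/8$. Therefore
$$\mathbb P(\text{the agent visits }\mathrm{room}_t)\ge\tfrac12-\tfrac14-\tfrac18=\tfrac18\qquad\text{for all }t.\tag{7}$$

**Visitors rarely wait.** Let $V$ be the number of waits if the agent is a visitor, and $0$ otherwise. Each wait leads to eviction with probability at least $1/(2m)$, and eviction happens at most once. Thus $\mathbb EV\le2m\,\mathbb P(X>2)<1/16$. Every visit to the room is an arrival or follows a wait, so
$$\sum_{t=1}^m\mathbb P(\text{the agent is a visitor in }\mathrm{room}_t)\le\tfrac12+\mathbb EV\le1.\tag{8}$$

Let $K_t(a|i)$ be the probability that a visitor with index $i$ and arrival round $t$ takes action $a$ on arrival. Then $Q(t,i,a)=K_t(a|i)/(mn)$ is the law of this triple given that the agent is a visitor. Under $Q$, the action is an exit with probability at least $1-2\mathbb EV\ge7/8$.

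Let $\theta$ be a median of $(i-j)/n$ under $Q$, conditioned on the action being an exit $j$. The exits with $(i-j)/n\ge\theta$ have $Q$-probability at least $7/16$, as do those with $(i-j)/n\le\theta$.

**Shifting the index.** Fix an integer $0\le k\le n/8$. For $1\le i\le n$, let $w_{t,i}$ be the probability that the agent visits $\mathrm{room}_t$ with an index in $\{i,\dots,i+k\}$. By (8), $\sum_{t,i}w_{t,i}\le k+1$.

Let $B$ be the set of triples $(t,i,j)$, with $j$ an exit, such that
$$(i-j)/n\ge\theta,\qquad i+k\le n,\qquad w_{t,i}\le16(k+1)/(mn).$$
The pair $(t,i)$ is uniform under $Q$. The second condition therefore fails with probability at most $1/8$. By Markov's inequality, the third fails with probability at most $1/16$. Hence $Q(B)\ge1/4$.

For $(t,i,j)\in B$, inequality (7) shows that all quantile levels of indices $i$ and $i+k$ in $\mathrm{room}_t$ lie in one interval of length at most $8w_{t,i}$. Condition (1) gives
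$$K_t(j|i+k)\ge e^{-128L(k+1)/(mn)}K_t(j|i).\tag{9}$$
The map $(t,i,j)\mapsto(t,i+k,j)$ is injective and raises the mismatch by $k/n$. Visitors have probability $1/2$, so
$$\mathbb P(X\ge\theta+k/n)\ge\tfrac12\,Q(B)\,e^{-128L(k+1)/(mn)}\ge\tfrac18e^{-128L(k+1)/(mn)}.$$

For $x\in[0,1/8]$, take $k=\lceil nx\rceil\le n/8$. Since $n\ge512L$, we have $128L(k+1)/(mn)\le128Lx/m+1/2$. As $e^{-1/2}\ge1/2$, the first bound in (c) follows. The second follows in the same way from the exits with $(i-j)/n\le\theta$, using the shift $i\mapsto i-k$ and the window $\{i-k,\dots,i\}$. ∎

The proof also covers a policy that reads an independent seed drawn once per episode and satisfies (1) for each value of the seed. The seed is independent of the index and the arrival round, so (9) survives averaging over it.

### A.3 Proof of Theorem 3.2

Let $H(q)=\int_{1-q}^1g-q$. This function is concave and nonnegative, and it vanishes at $0$ and $1$. For bounded $X$, the layer-cake formula gives
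$$\Phi_g[X]-\mathbb EX=\int_{\mathbb R}H(\mathbb P(X>x))\,dx.$$
Put $H_+(q)=H(q)$ and $H_-(q)=H(1-q)$. For either sign $\sigma$, we have $H_\sigma(q)+H_\sigma(1-q)=\omega(q)$ when $q\le1/2$. Concavity and nonnegativity also give
$$H_\sigma(q)\ge(1-q)H_\sigma(q')\ \text{ if }q'\le q,\qquad H_\sigma(q)\ge qH_\sigma(q')\ \text{ if }q'\ge q.\tag{10}$$

Choose $\sigma$ with $H_\sigma(1/(32m))\ge\omega(1/(32m))/2$. By (4), this value is at least $\omega(1/m)/64$. Use WR if $\sigma=+$ and the mirrored WR otherwise, with $n$ as in Lemma 3.1. Then $C^\pi=3+\sigma X$ and $J(\pi)=\mathbb EC^\pi$, so
$$D:=\Phi_g[C^\pi]-J(\pi)=\int_{\mathbb R}H_\sigma(\mathbb P(X>x))\,dx.$$
We bound $D$ in each case of Lemma 3.1.

**Case (a).** For $x\in(1,2)$, we have $\mathbb P(X>x)=\mathbb P(X>2)\in[1/(32m),1/2]$. By (10), $D\ge\frac12H_\sigma(1/(32m))\ge\omega(1/m)/128$.

**Case (b).** For $x\in(-2,-1)$, we have $\mathbb P(X>x)\in[1/2,7/8]$. By (10), $D\ge\frac18H_\sigma(1/2)=\omega(1)/16\ge\omega(1/m)/16$.

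**Case (c).** Put $q(x)=e^{-128Lx/m}/16$. For all but finitely many $x\in(0,1/8)$,
$$q(x)\le\mathbb P(X>\theta+x)\le\tfrac{15}{16},\qquad\tfrac1{16}\le\mathbb P(X>\theta-x)\le1-q(x),$$
where the constant bounds use (c) at $x=0$. By (10) and (4),
$$D\ge\frac1{16}\int_0^{1/8}\big[H_\sigma(q(x))+H_\sigma(1-q(x))\big]dx=\frac1{16}\int_0^{1/8}\omega(q(x))\,dx\ge2^{-11}I(16L/m)\ge2^{-15}I(L/m).$$

In every case, $D\ge2^{-15}\min\{\omega(1/m),I(L/m)\}$. Dividing rewards and costs by $6$ normalizes the MDP and leaves quantile levels unchanged. This proves the first claim.

For the second claim, we may assume $\omega\not\equiv0$. The inequality $\omega(1/m)\ge I(L/m)$ holds at $m=1$. It fails for all large $m$, because $\omega(1/m)\to0$ while $I(L/m)\ge I(L)>0$. Take the largest $m$ for which it holds. The minimum in the theorem is then $I(L/m)$. Choosing $b=1/(m+1)$ in (3) and applying (4) gives
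$$\Psi_g(L)\le2I(L/(m+1))\le4I(L/m).\qquad∎$$

### A.4 Proof of Lemma 4.1

Since $\lambda\ge1$, the function $\log\varphi$ is $\lambda$-Lipschitz. Hence each of $f_{s,a}$ and $f_s$ changes by a factor of at most $e^{\lambda|y-y'|}$ between $y$ and $y'$. Their ratio changes by a factor of at most $e^{2\lambda|y-y'|}$.

By (5), $\varphi(x)=\beta e^{-|x|}/N$ for $|x|\ge1$. Because $W_t\in[0,1]$, the ratio $f_{s,a}/f_s$ is constant on $(-\infty,-1]$ and on $[2,\infty)$.

For $y\in[-1,2]$, we have $|y-W_t|\le2$, so $f_s(y)\ge\beta/(4e^2)\ge\beta/30$. Thus, for $y<y'$, the set $[y,y']\cap[-1,2]$ has length at most $30\,(G_s(y')-G_s(y))/\beta$. Combining these three facts gives (1) with $L=60\lambda/\beta$. ∎

### A.5 Proof of Lemma 4.2

Add a single terminal state at step $T+1$. Define $\tau_{T+1}$ as in Definition 2.1, and let $G_s$ at this state be the CDF of $Y_{T+1}$. Along the execution of $\pi$, put
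$$\hat Y_t=G_{S_t}^{-1}(\tau_t),\qquad\Delta_t=Z_t-\hat Y_t.$$

**Occupancy measure.** Suppose that $S_t$ and $S_t^*$ have the same law, as they do at $t=0$. Given $S_t=s$, the level $\tau_t$ is uniform, so $\hat Y_t$ has density $f_s$. The action is drawn with probabilities $f_{s,a}(\hat Y_t)/f_s(\hat Y_t)$, which is the conditional law of $A_t^*$ given the state and the shadow cost. The next state depends only on the current state and action. Therefore
$$(S_t,\hat Y_t,A_t,S_{t+1})\overset{D}{=}(S_t^*,Y_t,A_t^*,S_{t+1}^*).\tag{11}$$
By induction, (11) holds for all $t\le T$, and $\hat Y_{T+1}\overset{D}{=}Y_{T+1}$.

**Pairing by rank.** If integrable variables $Z$ and $Y$ have CDFs $F$ and $G$, then for every $z$,
$$\mathbb E(Z-Y-z)_+=\int\mathbb P(Y+z\le x<Z)\,dx\ge\int\big(G(x-z)-F(x)\big)_+dx.\tag{12}$$
Equality holds for $(Z,Y)=(F^{-1}(\tau),G^{-1}(\tau))$ with $\tau$ uniform, since the event in (12) is then $\{F(x)<\tau\le G(x-z)\}$.

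**One step.** Let $O_t=c(S_t^*,A_t^*)-(W_{t+1}-W_t)$ be the cost removed by truncation. Then $O_t\ge0$ and $\sum_tO_t=(C^*-1)_+$. Enlarge the probability space with a variable $\hat O_t$ such that (11) remains true when $\hat O_t$ and $O_t$ are appended to its two sides.

Given $S_{t+1}=s$, the variables $Z_{t+1}$ and $\hat Y_t+c(S_t,A_t)-\hat O_t$ have CDFs $F_s$ and $G_s$. Their difference is $\Delta_t+\hat O_t$. The pair $(Z_{t+1},\hat Y_{t+1})$ has the same conditional marginals and attains equality in (12). Averaging over $s$ gives
$$\mathbb E(\Delta_{t+1}-z)_+\le\mathbb E(\Delta_t+\hat O_t-z)_+\le\mathbb E(\Delta_t-z)_++\mathbb EO_t.$$

**Summation.** By symmetry of $\varphi$, $\Delta_0=-\hat Y_0$ has the law of $\zeta$. Summing over $t$ and applying (6) yields $R_v[\Delta_{T+1}]\le R_v[\zeta]+\mathbb E(C^*-1)_+$. Since $C^\pi=\hat Y_{T+1}+\Delta_{T+1}$, subadditivity gives
$$R_v[C^\pi]\le R_v[\min\{C^*,1\}]+\mathbb E(C^*-1)_++2R_v[\zeta].$$
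If $\mathbb P(C^*>1)\le1-v$, then $F_{C^*}^{-1}\le1$ on $(0,v]$, so the first two terms add up to $R_v[C^*]$.

Finally, symmetry gives $R_v[\zeta]=\int_0^\infty\min\{\bar v,\mathbb P(\zeta>x)\}\,dx$. For $x\ge0$, we have $\mathbb P(\zeta>x)\le(e^{-\lambda x}+\beta e^{-x})/2$. This proves the second inequality of the lemma. ∎

### A.6 Proof of Theorem 5.1

The lower bound follows from Theorem 3.2, with $\pi^*$ the ideal policy.

For the upper bound, fix a normalized MDP and a policy $\pi^*$, and let $b$ attain the minimum in (3). Suppose that $\pi$ has the same occupancy measure as $\pi^*$, and write $e_v=R_v[C^\pi]-R_v[C^*]$. The two total costs lie in $[0,1]$ and have equal means. Thus the difference of their quantile functions is bounded by $1$ in absolute value and integrates to $0$. It follows that
$$e_v\le\bar v,\qquad\Phi_g[C^\pi]-\Phi_g[C^*]=\int e_v\,dg(v).\tag{13}$$

If $Lb<60$, take $\pi(a|s,\tau)=\mathbb P(A_t^*=a\mid S_t^*=s)$. This policy lies in $\Pi_0$ and, by induction on $t$, preserves the occupancy measure. By (13), its excess risk is at most $\omega(1)$. This suffices, because $I(Lb)\ge\omega(1)\int_0^1e^{-60x}dx\ge\omega(1)/61$.

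If $Lb\ge60$, run SCS with $\lambda=Lb/60$ and $\beta=\max\{b,\lambda e^{1-\lambda}\}$. Condition (5) holds, and $\pi\in\Pi_L$ by Lemma 4.1. Lemma 4.2 applies to every $v$. Since $\int_1^\infty e^{-\lambda x}dx\le\beta$, it gives
$$e_v\le2\beta+2\int_0^1\min\{\bar v,e^{-\lambda x}\}\,dx.$$
As also $e_v\le\bar v$, the term $2\beta$ may be replaced by $2\min\{\bar v,\beta\}$. Integrating against $dg$ yields
$$\Phi_g[C^\pi]-\Phi_g[C^*]\le2\omega(\beta)+2I(\lambda).$$
We have $\lambda e^{1-\lambda}\le2e^{-\lambda/2}$ and $\omega(e^{-\lambda/2})\le2I(\lambda)$. Hence $\omega(\beta)\le\omega(b)+4I(\lambda)$. By (4), the excess risk is at most $2\omega(b)+10I(\lambda)\le2\omega(b)+600I(Lb)$. ∎

### A.7 Proof of Theorem 5.2

For (i), divide all costs by $d$, which does not change quantile levels. Then $\mathrm{CVaR}_\alpha[C^*]\le1$, so $\mathbb P(C^*>1)\le\alpha$. Run SCS with $\lambda=4\log(e/\alpha)/\varepsilon$ and $\beta=\alpha\varepsilon/2$. Condition (5) holds because
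$$\lambda e^{1-\lambda}\le2e^{-\lambda/2}=2\alpha^{2/\varepsilon}e^{-2/\varepsilon}\le2\cdot\frac\alpha2\cdot\frac\varepsilon2=\beta.$$
Lemma 4.1 gives the coefficient $60\lambda/\beta=480\log(e/\alpha)/(\alpha\varepsilon^2)$. Lemma 4.2 with $v=1-\alpha$ gives $J(\pi)=J(\pi^*)$ and
$$\mathrm{CVaR}_\alpha[C^\pi]-\mathrm{CVaR}_\alpha[C^*]\le\frac\beta\alpha+\frac2\alpha\int_0^\infty\min\{\alpha,e^{-\lambda x}\}\,dx=\frac\beta\alpha+\frac{2\log(e/\alpha)}\lambda=\varepsilon.$$

For (ii), apply sufficiency to the MDP of Theorem 3.2 with $d=1/2$. This gives $\Psi_g(L)\le2^{19}\varepsilon\le1/2$. Since $\Psi_g(0)=1$, we have $L>0$. Proposition 2.3(i) then gives $\sqrt{\log(1/\alpha)/(\alpha L)}\le2^{19}\varepsilon$, as required. ∎

### A.8 Proof of Theorem 5.3

**Lower bound.** Apply Theorem 3.2 with $m=\min\{T-2,\lfloor\sqrt L\rfloor\}$ and pad the horizon to $T$. Since $\omega(q)\ge q\,\omega(1)$ on $[0,1]$ and $m^2\le L$, both $\omega(1/m)$ and $I(L/m)$ are at least $\omega(1)m/(2L)$. Moreover, $m\ge\min\{T,\sqrt L\}/3$.

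**Upper bound.** Theorem 5.1 and Proposition 2.3(ii) give $O_g(L^{-1/2})$. It remains to prove $O_g(T/L)$.

In this proof, let $G_s$ be the CDF of $Z_t^*$ given $S_t^*=s$. At each step, draw a fresh $\eta_t$ with density $\frac L2e^{-L|x|}$, and let $\tau_t'$ be the distance from $\tau_t+\eta_t$ to $2\mathbb Z$. Then sample the action from the law of $A_t^*$ given $S_t^*=s$ and $Z_t^*=G_s^{-1}(\tau_t')$. At states that $\pi^*$ cannot reach, act uniformly. The resulting action probabilities are convolutions of nonnegative functions with the Laplace density, so they satisfy (1).

We have $|\tau_t'-\tau_t|\le|\eta_t|$. Also, $\tau_t'$ is uniform given $S_t$. Indeed, giving $\tau_t$ an independent random sign does not change the law of $\tau_t'$, and it makes $\tau_t+\eta_t$ uniform modulo $2$.

Put $\hat Y_t=G_{S_t}^{-1}(\tau_t)$, $\hat Y_t'=G_{S_t}^{-1}(\tau_t')$ and $\Delta_t=Z_t-\hat Y_t$. As in (11), the tuple $(S_t,\hat Y_t',A_t,S_{t+1})$ has the law of $(S_t^*,Z_t^*,A_t^*,S_{t+1}^*)$, so the occupancy measure is preserved. Applying (12) to $Z_{t+1}$ and $\hat Y_t'+c(S_t,A_t)$, given $S_{t+1}$, yields
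$$\mathbb E(\Delta_{t+1})_+\le\mathbb E(\Delta_t)_++\mathbb E(\hat Y_t-\hat Y_t')_+.$$
Given $S_t=s$, the last term equals $\int_0^1\mathbb P(\tau_t'\le G_s(x)<\tau_t)\,dx$. The event requires $0<\tau_t-G_s(x)\le|\eta_t|$, so the term is at most $\mathbb E|\eta_t|=1/L$. Since $\Delta_0=0$,
$$\Phi_g[C^\pi]-\Phi_g[C^*]=\mathbb E[\Delta_{T+1}\,g(\tau_{T+1})]\le\|g\|_\infty(T+1)/L.\qquad∎$$

### A.9 Proof of Proposition 5.4

Define $f_{s,a}$ and $f_s$ as in Algorithm 1, with $\varphi$ replaced by the stated Laplace density. Here $W_t=Z_t^*$, because the MDP is normalized. Set $\pi(a|s,y)=f_{s,a}(y)/f_s(y)$. The numerator and the denominator are each $L/2$-log-Lipschitz, so $\pi$ is $L$-log-Lipschitz.

This policy uses the conditional law of $A_t^*$ given $(S_t^*,Z_t^*+\zeta)$. By induction, $(S_t,Z_t+\zeta,A_t)$ has the law of $(S_t^*,Z_t^*+\zeta,A_t^*)$. Hence the occupancy measures agree and $C^\pi+\zeta\overset{D}{=}C^*+\zeta$. Subadditivity and symmetry give
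$$\mathrm{CVaR}_\alpha[C^\pi]\le\mathrm{CVaR}_\alpha[C^\pi+\zeta]+\mathrm{CVaR}_\alpha[-\zeta]\le\mathrm{CVaR}_\alpha[C^*]+2\,\mathrm{CVaR}_\alpha[\zeta].$$
Finally, $\mathrm{CVaR}_\alpha[\zeta]=\frac2L\big(1+\log\frac1{2\alpha}\big)\le2\log(e/\alpha)/L$. ∎
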